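# How Many Artificial Tuples Does the Indistinguishability Query Need?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The indistinguishability query returns every tuple that is nearly optimal for a user's unknown linear utility. Lall showed that it cannot be approximated by displaying only real tuples, and gave algorithms that display only artificial ones. We ask how many artificial tuples are needed. Suppose that there are $d$ attributes, that the user may confuse utilities within a factor $1+\delta$, and that the number of questions is polynomial in $B=d\ln(1/\delta)$.**

**We show that a single artificial tuple gives relative error $O(\delta\sqrt d)$ on every database. Further artificial tuples improve this by at most logarithmic factors until their number reaches order $B/\ln B$, even for randomized algorithms. At that order the error falls to $O(\delta)$, which is optimal. The lower bound rests on a version of Kashin's theorem on Euclidean sections that survives adding arbitrary directions to the section.**

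***Index Terms*—indistinguishability query, artificial tuples, imprecise comparisons, lower bounds**

## I. Introduction

An interactive query learns what a user wants by displaying tuples and recording the user's choices. Its designer must decide whether the displayed tuples have to exist.

Suppose that Bob is looking for an apartment and wants to see every listing worth at least 90% of his favorite. Lall [1] formalized this request as the *indistinguishability query* and proved that comparisons among real listings cannot answer it. Two users can rank all listings identically and still disagree about where the 90% line falls. The algorithms with guarantees in [1] therefore invent all the listings they display. Each invention has a cost: it must be produced and checked for plausibility, and Bob may set his heart on it.

We treat the number $k$ of distinct artificial tuples as a resource and ask what accuracy it buys. As in [1], Bob may choose wrongly between tuples whose utilities are within a factor $1+\delta$. Table I gives the answer. The first artificial tuple makes the query possible, and up to logarithmic factors nothing more is gained until $k\ln k$ is of order $B=d\ln(1/\delta)$.

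| Artificial tuples | Best relative error | Source |
|---|---|---|
| $k=0$ | $1$ (no guarantee) | [1] |
| $1\le k\le cB/\ln B$ | $O(\delta\sqrt d)$ and $\Omega\big(\delta\sqrt{d/(\ln d\,\ln B)}\big)$ | Theorems 1 and 3 |
| $k\ge CB/\ln B$ | $\Theta(\delta)$ | Theorem 2, Observation 2 |

TABLE I: Error with $\mathrm{poly}(B)$ displayed tuples, for large $d$ and $\delta\le d^{-1/2}$. Here $c$ and $C$ are absolute constants.

The position of the threshold is surprising. Going from error $\delta\sqrt d$ to error $\delta$ gains a factor that does not depend on $\delta$, yet the number of artificial tuples it requires grows as $\delta$ shrinks. In the worst case that last factor is as expensive as learning the whole utility function from scratch.

**Contributions:**

- We answer the query with one artificial tuple and a number of questions that is bounded independently of the database size.
- We reach the optimal error with $O(B/\ln B)$ artificial tuples by reusing a fixed set of reference tuples.
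- Our main result is a matching lower bound on the number of artificial tuples. It holds for randomized algorithms, for any number of tuples per question, and for every $\epsilon\in(0,1]$.

**Organization:** Section II reviews earlier work and Section III sets up the model. Sections IV and V give the two algorithms. Section VI proves the lower bound, and Section VII lists open questions.

## II. Related Work

**Interactive queries.** Interactive regret minimization has been studied with artificial tuples [2], with real tuples [3], and with random or persistent user errors [4]. These works look for one good tuple. For the indistinguishability query, Lall's Squeeze-u2 [1] displays $s$ artificial tuples per question and has absolute error $O(d\delta s)$. With $s=2$, narrowing every weight to precision $O(\delta)$ in this way takes order $B$ artificial tuples. The only lower bound on their number that we know of is $k\ge1$ [1].

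**Imprecise comparisons.** Ajtai, Feldman, Hassidim and Nelson [5] sort unstructured items when close comparisons are answered adversarially. We use their algorithm as a subroutine. Zilberstein et al. [6] elicit a linear utility from comparisons with bounded additive error.

**Active learning.** Kane, Lovett, Moran and Zhang [7] classify points by sorting a sample and inferring labels from differences of consecutive points. Section IV follows this plan, and for an error-free user a result like Theorem 1 can be derived from their work. Hopkins et al. [8] extend the method to random noise. Our addition is an inference rule that loses only $O(\delta\sqrt d)$ under adversarial errors. Recent papers [9], [10] compare learners confined to a pool with learners that synthesize queries freely. We study the budgets between these extremes.

**Misspecified linear models.** With numerical feedback, an error of $\delta$ is amplified to roughly $\delta\sqrt d$ unless very many items are examined [11], [12]. The same phenomenon is the source of our $\sqrt d$. Those lower bounds confine the learner to the given items. The difficulty in ours is that the learner may add far more than $d$ items of its own design.

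**Geometry.** The determinant arguments below are of the kind used for volumetric spanners [13] and online ellipsoidal approximation [14]. Lemma 3 is the sample compression argument of Littlestone and Warmuth [15]. Lemma 4 is a robust variant of Kashin's theorem [16], which we have not seen elsewhere.

## III. Definitions

The database is a set $D\subset[0,1]^d$ of $n\ge2$ tuples, where $d\ge2$ and no attribute is identically zero. The user has an unknown nonzero vector $u\in\mathbb R_+^d$. Put $\mathrm{opt}=\max_{p\in D}u\cdot p$. For $0<\epsilon\le1$, the query asks for
$$\mathcal I=\{p\in D:(1+\epsilon)\,u\cdot p\ge\mathrm{opt}\}.$$

**Definition 1.** *A set $S\subseteq D$ has* error at most $\alpha$ *if $\mathcal I\subseteq S$ and every $p\in S$ satisfies $\mathrm{opt}-(1+\epsilon)\,u\cdot p\le\alpha\cdot\mathrm{opt}$.*

This is the measure of [1] divided by $\mathrm{opt}$. With the normalization $\max_iu_i=1$ of [1], we always have $\mathrm{opt}\le d$, and $\mathrm{opt}=\Theta(d)$ in Section VI. To read Theorems 1–3 in the units of [1], multiply the errors by $d$.

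### A. User Interaction

A question displays finitely many tuples from $\mathbb R_+^d$, and the user picks one. Fix $0<\delta<1$.

**Definition 2.** *The choice of $a$ is* legal *if $u\cdot b\le(1+\delta)\,u\cdot a$ for every displayed $b$.*

The user may make any legal choice. A displayed tuple is *real* if it belongs to $D$ and *artificial* otherwise. We write $k$ for the number of distinct artificial tuples and $N$ for the total number of displayed tuples, counted with repetition. A randomized algorithm has error $\alpha$ if, for every database and user, its output has error at most $\alpha$ with probability at least $2/3$.

**Observation 1.** *Let $D=X\cup X/(1+\epsilon)$ and let $S$ have error at most $\alpha$. Then $S$ contains a tuple $p/(1+\epsilon)$ with $p\in X$, and every such $p$ has $u\cdot p\ge(1-\alpha)\mathrm{opt}$.*

*Proof.* The scaled copy of an optimal tuple lies in $\mathcal I$. The rest is Definition 1. □

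**Observation 2.** *No algorithm has error below $\delta/(1+\delta)$.*

*Proof.* Take $X=\{(1,0),(0,1)\}$. Answering according to the vector $(1,1)$ is legal for both $u=(1+\delta,1)$ and $u=(1,1+\delta)$. By Observation 1, a smaller error would tell these users apart. □

### B. Problem Definition

**Problem:** Determine the smallest error attainable with $k$ artificial tuples when $N$ is polynomial in $B=d\ln(1/\delta)$.

The limit on $N$ matters. A user willing to sort the entire database could be served with error $O(\delta)$ and $k=1$.

In Sections IV and V we rescale each attribute to have maximum $1$ on $D$, and rescale $u$ inversely. Utilities are unchanged, and now $u_i\le\mathrm{opt}$ for all $i$.

## IV. An Algorithm with One Artificial Tuple

Algorithm 1 finds a nearly optimal real tuple, scales it down to the boundary of $\mathcal I$, and classifies the database against this one artificial tuple. Both stages sort small samples and infer the position of the tuples that were not displayed.

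Let $f(p)=u\cdot p/\mathrm{opt}$. Its coefficients lie in $[0,1]$. Every tuple that we display has $f\le1$, so a choice of $a$ over $b$ implies $f(a)\ge f(b)-\delta$. Call a list $c_0,c_1,\ldots$ *nearly increasing* if $f(c_j)\ge f(c_i)-2\delta$ whenever $i<j$. By [5, Theorem 4.2], any $M$ items can be put in nearly increasing order with $4M^{3/2}$ such comparisons, deterministically. "Sort" refers to this procedure.

**Definition 3.** *A* chain *is a sequence $c_0,\ldots,c_t$ in $[0,1]^d$. Put $v_i=c_i-c_{i-1}$ and $A(J)=\delta^2I+\sum_{j\in J}v_jv_j^\top$. Let $J_0=\emptyset$. Obtain $J_i$ by adding $i$ to $J_{i-1}$ and then, if there are more than $4d$ elements, deleting the element that leaves $\det A$ largest (the first such, in case of ties). The chain* covers *the points of the ellipsoids*
$$E_i=\{x:(x-c_i)^\top A(J_i)^{-1}(x-c_i)\le1\},\qquad 0\le i\le t.$$

To *scan* a list, start a chain at its first element. Go through the remaining elements in order, appending each one that lies outside the most recent ellipsoid. Put
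$$\kappa=(5\sqrt d+2)\delta,\qquad T=\lceil3d\ln(1+4d/\delta^2)\rceil.$$

**Lemma 1.** *A scan produces a chain of at most $T$ points that covers the list.*

*Proof.* Coverage is immediate. An appended point has $v_i^\top A(J_{i-1})^{-1}v_i>1$, so adding $i$ more than doubles the determinant. For any $J$, the numbers $v_j^\top A(J)^{-1}v_j$ with $j\in J$ sum to at most $d$. If $|J|=4d+1$, one of them is at most $1/4$, and deleting that element keeps at least $3/4$ of the determinant.

The determinant thus starts at $\delta^{2d}$ and grows by a factor of at least $3/2$ per step. The trace is at most $d(\delta^2+4d)$, so the determinant is at most $(\delta^2+4d)^d$. Hence $(3/2)^t\le(1+4d/\delta^2)^d$, which gives $t+1\le T$. □

**Lemma 2.** *If a chain is nearly increasing, every point $x$ that it covers has $f(x)\ge f(c_0)-\kappa$. If its reverse is nearly increasing, every such point has $f(x)\le f(c_0)+\kappa$.*

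*Proof.* Let $x\in E_i$. For $1\le j\le i$ put $\gamma_j=\max\{f(v_j)-2\delta,0\}$. Since $f(v_j)\ge-2\delta$, we have $|f(v_j)|\le\gamma_j+2\delta$.

When $\gamma_j>0$, it is the length of the interval $[f(c_{j-1}),f(c_j)-2\delta]$. Because the chain is nearly increasing, these intervals have disjoint interiors and lie in $[f(c_0)-2\delta,f(c_i)]$. So $\sum_j\gamma_j\le f(c_i)-f(c_0)+2\delta$. By the Cauchy–Schwarz and triangle inequalities,
$$|f(x)-f(c_i)|\le\Big(\delta^2d+\sum_{j\in J_i}f(v_j)^2\Big)^{1/2}\le\delta\sqrt d+2\delta\sqrt{4d}+\sum_j\gamma_j\le f(c_i)-f(c_0)+\kappa.$$
This proves the first claim. The second is the same argument applied to $-f$. □

Given a finite set $Y$ and a point $z$, consider pairs of chains that have at most $T$ points each, drawn from a sample of $Y$ and from $z$. Call the sample *good* if every such pair that covers the sample also covers at least half of $Y$.

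**Lemma 3.** *For some $M=O(T\log T)$, a sample of $M$ independent uniform points of $Y$ is good with probability at least $1/2$.*

*Proof.* Each of the $2T$ chain positions holds a sample index, the point $z$, or nothing. This gives at most $(M+2)^{2T}$ patterns. Fix a pattern and condition on the points that it names. If its chains cover less than half of $Y$, they cover all other sample points with probability at most $2^{2T-M}$. Choose $M$ so that $(M+2)^{2T}2^{2T-M}\le1/2$. □

**Algorithm 1** One-Pivot$(D,\epsilon,\delta)$

1. Divide $[0,1]^d$ into cubes of side $\delta/d$. Let $D'$ contain one representative tuple from each cube that meets $D$.
2. Set $Y=D'$. While $Y\ne\emptyset$:
   - Sort a sample of $M$ points of $Y$ and record the top one as a *champion*.
   - Scan the list from the top down and remove from $Y$ all covered points.
3. Sort the champions and let $\hat p$ be the top one.
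4. Let $\lambda=1/(1+\epsilon)-\kappa-2\delta$. If $\lambda\le0$, return $D$. Otherwise create the artificial tuple $z=\lambda\hat p$.
5. Set $Y=D'$. While $Y\ne\emptyset$:
   - Sort $z$ together with a sample of $M$ points of $Y$.
   - Scan upward from $z$. *Accept* the covered points of $Y$ and remove them.
   - Scan downward from $z$. *Reject* the covered points of $Y$ and remove them.
6. Return the tuples whose representatives were accepted.

**Theorem 1.** *Algorithm 1 displays at most one artificial tuple, and its output always has error at most $50\delta\sqrt d$. It asks $O\big((T\log T)^{3/2}\min\{\log n,T\}\big)$ pairwise questions in expectation, where $T=O(d\log(d/\delta))$.*

*Proof.* A tuple and its representative differ in $f$ by at most $\delta$. By Lemma 2, every representative is at most $\kappa$ above some champion. Therefore $f(\hat p)\ge1-\kappa-3\delta$.

If $\lambda\le0$, the error is at most $1\le2\kappa+4\delta$, which is within the bound. Otherwise $\lambda-\kappa-3\delta\le f(z)\le\lambda$. By Lemma 2, a tuple with a rejected representative has
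$$f\le\lambda+\kappa+\delta<1/(1+\epsilon),$$
so it is not in $\mathcal I$. A returned tuple has
$$f\ge f(z)-\kappa-\delta\ge1/(1+\epsilon)-3\kappa-6\delta.$$
The error is thus at most $6\kappa+12\delta\le50\delta\sqrt d$.

By Lemma 1, a good sample halves $Y$ whatever the user answers. By Lemma 3, each loop runs $O(1+\log|D'|)$ times in expectation, with a geometric tail. Each iteration costs $O(M^{3/2})$ questions, and $\log|D'|=O(\min\{\log n,T\})$. Sorting the champions costs $O(T^{3/2})$ more in expectation. □

### A. Running Time

The expected running time is polynomial in $n$ and $T$. Whether a sample is good does not depend on the user. Searching for good samples therefore gives a deterministic algorithm with the same question bound, at a higher computational cost.

## V. An Algorithm with Optimal Error

Like Squeeze-u [1], Algorithm 2 maintains an interval $[L_i,H_i]$ around each weight. It builds one *ladder* of reference tuples spaced $\delta$ apart. Each further tuple is a *probe* that stretches the current interval across the ladder. Locating the probe among $r$ rungs yields about $\log r$ bits for the price of one tuple.

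Let $\mathbf 1$ be the all-ones tuple and $e_i$ the $i$th unit vector. Normalize $u\cdot\mathbf 1=1$, so that $\mathrm{opt}\ge1/d$.

**Algorithm 2** Ladder$(D,\epsilon,\delta,r)$

1. Create the rungs $b_j=(1+j\delta)\mathbf 1$ for $1\le j<r$. Let $t=\lceil\log_{r/5}(d^2/\delta)\rceil$.
2. For each $i$, set $[L_i,H_i]=[0,1]$. Repeat $t$ times, stopping early if $H_i-L_i\le\delta/d^2$:
   - Let $\beta=\min\{r\delta/(H_i-L_i),\,1/L_i\}$, with $1/0=\infty$. Create the probe $a=(1-\beta L_i)\mathbf 1+\beta e_i$.
   - By binary search, find $0\le j<r$ such that $a$ was chosen over $b_j$ (or $j=0$) and $b_{j+1}$ was chosen over $a$ (or $j=r-1$).
   - Intersect $[L_i,H_i]$ with $[L_i+(j-2)\delta/\beta,\ L_i+(j+3)\delta/\beta]$.
3. Let $L=(L_1,\ldots,L_d)$ and $\widehat{\mathrm{opt}}=\max_{p\in D}L\cdot p$.
4. Return $\{p\in D:L\cdot p\ge(1/(1+\epsilon)-6\delta)\,\widehat{\mathrm{opt}}\}$.

All displayed entries lie in $[0,1+rd^2]$. A common rescaling puts them in $[0,1]$ if desired.

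**Theorem 2.** *For an integer $r$ with $10\le r\le1/\delta$, Algorithm 2 has error at most $18\delta$. It uses fewer than $r+dt$ artificial tuples and $O(d\log(d/\delta))$ pairwise questions. In particular, for large $d$ and $\delta\le d^{-1/2}$, it needs only $O(B/\ln B)$ artificial tuples.*

*Proof.* Suppose that $u_i\in[L_i,H_i]$. The probe has utility $1+\beta(u_i-L_i)\in[1,1+r\delta]$. All displayed utilities are at most $2$, so a chosen tuple is at most $2\delta$ worse than the other. Hence
$$1+(j-2)\delta\le u\cdot a\le1+(j+3)\delta,$$
and the new interval still contains $u_i$. Its length is at most
$$5\delta/\beta\le\max\{5(H_i-L_i)/r,\ 5\delta u_i\}.$$
At the end, therefore, $0\le u_i-L_i\le\max\{\delta/d^2,5\delta u_i\}$. For every $p\in D$ this gives
$$u\cdot p-6\delta\,\mathrm{opt}\le L\cdot p\le u\cdot p.$$
In particular $(1-6\delta)\mathrm{opt}\le\widehat{\mathrm{opt}}\le\mathrm{opt}$. Every tuple of $\mathcal I$ is returned, and every returned tuple has $(1+\epsilon)\,u\cdot p\ge(1-18\delta)\mathrm{opt}$. There are at most $dt$ probes, and each costs at most $\lceil\log_2r\rceil$ questions.

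For the last claim, $\delta\le d^{-1/2}$ implies $B\le\delta^{-3}$. So we may take $r=\lfloor B^{1/3}\rfloor$, and then $t=O(\ln(1/\delta)/\ln B)$. □

**Example:** With $d=10$, $\delta=0.001$ and $r=50$, at most 99 artificial tuples give error $0.018$ on a database of any size.

## VI. The Lower Bound

**Theorem 3.** *There are constants $c,c'>0$ such that the following holds for all large $d$, all $0<\epsilon\le1$, all $0<\delta\le d^{-1/2}$ and all $N\ge d$. If a randomized algorithm displays at most $N$ tuples, uses at most $k\ge1$ distinct artificial tuples, and*
$$k\ln k\le c\,d\ln(1/\delta),$$
*then its error is at least $c'\delta\sqrt{d/(\ln d\,\ln N)}$.*

The utility in the proof has two parts. A small *signal* determines which real tuples are best. A much larger *mask* has no effect on real tuples, but obscures the signal in comparisons of artificial ones. The algorithm learns only $O(k\log k)$ bits about the mask, which removes it in only a few directions. We show that no choice of a few directions exposes much of the signal.

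Let $m$ be the largest multiple of $1536$ with $2m\le d$, and let $h=m/64$. Then $h\ge d/130$ for large $d$. We choose $c$ so that the hypothesis implies
$$k\ln k\le h\ln(1/\delta)/320.\tag{1}$$
Terms $o(1)$ are for $d\to\infty$. We use the following published facts.

- **(F1)** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$, and likewise below [17].
- **(F2)** For $i\ge j$, the smallest singular value of an $i\times j$ standard Gaussian matrix has mean at least $\sqrt i-\sqrt j$. The largest has mean at most $\sqrt i+\sqrt j$ [17].
- **(F3)** An $h$-dimensional convex body contains an ellipsoid with at least $h^{-h}$ of its volume (John; see [18]).
- **(F4)** Every $j$-dimensional central section of $[-1,1]^m$ has volume at least $2^j$ [19]. Among convex bodies of a given volume, a ball minimizes $\mathbb E\max_xg\cdot x$ for standard Gaussian $g$ (Urysohn; see [18]).

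### A. A Robust Euclidean Section

Kashin's theorem gives a large subspace on which $\|w\|_2=O(\|w\|_1/\sqrt m)$. We need this property to persist, apart from a few directions, however the subspace is slightly enlarged. All distances are Euclidean.

**Lemma 4.** *There is a constant $C_0$ such that, for large $m$, some subspace $V\subset\mathbb R^m$ of codimension $h$ has the following property. For every subspace $U\supseteq V$ with $\dim U\le\dim V+h/8$, there is a subspace $W$ with $\dim W\le h$ such that*
$$\mathrm{dist}(w,W)\le C_0\|w\|_1/\sqrt m\qquad\text{for all }w\in U.$$

*Proof. Rounding.* Let $q=\lceil\nu m\rceil$ for a small constant $\nu>0$. Given $w$ with $\|w\|_1\le1$, round each coordinate toward zero to a multiple of $1/q$. The result $w'$ satisfies
$$\|w-w'\|_2^2\le\|w-w'\|_\infty\|w-w'\|_1\le1/q.$$
There are at most $\binom{2m+q}{q}$ rounded vectors. Fix $\nu$ so that this is at most $e^{h/300}$ for large $m$, and put $C_0=4000/\sqrt\nu$.

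Call an $m\times h$ matrix *spread* if its columns are rounded vectors and at least $h/4$ of its singular values are at least $C_0/(2\sqrt m)$. There are at most $e^{h^2/300}$ spread matrices.

*Choice of $V$.* Let $\rho(\cdot)$ be the Frobenius distance to the matrices of rank at most $h/8$. Let $G$ be an $h\times m$ standard Gaussian matrix. For a spread $Z'$, the singular value decomposition gives a matrix $P$ with $\|P\|\le2\sqrt m/C_0$ such that $Z'P$ consists of $h/4$ orthonormal columns. Then $GZ'P$ is an $h\times(h/4)$ standard Gaussian matrix. By (F2),
$$\mathbb E\,\rho(GZ'P)\ge\sqrt{h/8}\cdot\sqrt h/2\ge h/6.$$
By (F1), $\rho(GZ'P)\ge h/12$ except with probability $e^{-h^2/288}$. Also $\rho(GZ'P)\le\|P\|\,\rho(GZ')$. A union bound now yields a $G$ of rank $h$ with $\|G\|\le2\sqrt m$ and
$$\rho(GZ')\ge C_0\sqrt m/1536>2\sqrt{m/\nu}\qquad\text{for all spread }Z'.\tag{2}$$
Let $V=\ker G$.

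*Choice of $W$.* Given $U$, put $\zeta=C_0^2/m$. Choose $w_1,\ldots,w_h\in U$ of $\ell_1$-norm at most $1$ to maximize the determinant of $A=\zeta I+\sum_iw_iw_i^\top$. Let $Z$ have these columns, and let $W$ be their span.

Suppose that some $w\in U$ with $\|w\|_1\le1$ has $\mathrm{dist}(w,W)^2>\zeta$. Then $w^\top A^{-1}w>1$. Put $A_i=A-w_iw_i^\top$. Replacing $w_i$ by $w$ does not increase the determinant, so
$$w_i^\top A_i^{-1}w_i\ge w^\top A_i^{-1}w\ge w^\top A^{-1}w>1.$$
Equivalently, $w_i^\top A^{-1}w_i>1/2$. Summing over $i$, the singular values $s_i$ of $Z$ satisfy $\sum_is_i^2/(s_i^2+\zeta)>h/2$. More than $h/3$ of them must have $s_i^2\ge\zeta/3$, since otherwise the sum would be at most $h/3+(2h/3)/4=h/2$.

Round the columns of $Z$ to get $Z'$. Then $\|Z-Z'\|_F^2\le h/q\le1/\nu$, so at most $h/12$ singular values of $Z-Z'$ exceed $\sqrt{12/(\nu h)}<0.01\sqrt\zeta$. By Weyl's inequality, at least $h/3-h/12=h/4$ singular values of $Z'$ are at least $\sqrt\zeta/2$. So $Z'$ is spread.

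But $GZ$ has rank at most $\dim U-\dim V\le h/8$. Hence $\rho(GZ')\le\|G\|\,\|Z-Z'\|_F\le2\sqrt{m/\nu}$, contradicting (2). □

### B. The Database and the User

We use $2m$ attributes. Any others get weight zero and are ignored. For a tuple $a=(a^+,a^-)\in\mathbb R_+^m\times\mathbb R_+^m$, write $|a|=\|a\|_1$ and $w(a)=a^+-a^-$. For $y\in\mathbb R^m$ let $u(y)=(\mathbf 1+y,\mathbf 1-y)$, so that
$$u(y)\cdot a=|a|+y\cdot w(a).$$
We disregard tuples with $|a|=0$, which the user picks only if nothing else is displayed. For two tuples define
$$\Delta_{ab}(y)=\frac{u(y)\cdot(a-b)}{|a|+|b|}.$$
This is an affine function of $y$. Its gradient $w_{ab}=(w(a)-w(b))/(|a|+|b|)$ has $\|w_{ab}\|_1\le1$.

**The database.** Take $V$ from Lemma 4 and let $Q=V\cap[-1,1]^m$. Let $X$ consist of the tuples $p_x=(\mathbf 1+x,\mathbf 1-x)/2$ for the vertices $x$ of $Q$. Put $D=X\cup X/(1+\epsilon)$. Note that $u(y)\cdot p_x=m+x\cdot y$.

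**The utility.** Set
$$\eta=\frac{2C_0+1}{\sqrt m},\qquad\theta=192\,\eta^2\ln m,\qquad\sigma=\frac{\delta}{48\sqrt{\theta\ln N}}.$$
The utility vector is $u(y^*)$ with $y^*=y_0+\sigma g$. The signal $g$ is standard Gaussian in $\mathbb R^m$. The mask $y_0$ lies in $V^\perp$ and is independent of $g$. We specify it in two cases, together with a *cell* of possible masks and a notion of *close* pairs.

*Case $k\le h$.* Let $y_0=0$. The cell is $\{0\}$, and every pair of tuples is close.

*Case $k>h$.* Here (1) gives $\delta\le k^{-320}$. Let $y_0$ be uniform in the ball of radius $R=\delta^{1/4}$ about the origin of $V^\perp$. Put $\Gamma=\delta d^2$ and $\tau=\delta/(16(k+1))$.

The user keeps a sorted list of the values $\ln(u(y_0)\cdot a)$, breaking ties by order of arrival. It starts with the two entries $\ln m$ and $\ln(m/(1+\epsilon))$, which account for all real tuples. Each new artificial tuple is inserted and receives a *label*. The label consists of its position and, for the gap $\gamma$ to each of its neighbors, the integer $\lfloor\min\{\gamma,\Gamma\}/\tau\rfloor$. The number of possible labels is at most
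$$(k+2)\big(17(k+1)d^2\big)^2\le k^8.$$
The cell is the set of points of the ball that give the same labels as $y_0$ to the tuples displayed so far. It is convex, because a bound on the ratio of two utilities is a linear inequality in $y$. Two tuples are close if every gap between their entries in the current list is less than $\Gamma$. The labels determine which pairs are close.

**The answers.** The user also keeps a record of noisy observations of $g$. Let $\mathcal N(\mu,\Sigma)$ be the conditional law of $g$ given this record, initially $\mathcal N(0,I)$. The user handles a question in three steps.

1. Label any new artificial tuples (if $k>h$).
2. Go through the close pairs $a,b$ in the question. If $w=w_{ab}$ has $w^\top\Sigma w>\theta$, observe $w\cdot g$ plus independent $\mathcal N(0,\theta)$ noise. This adds $ww^\top/\theta$ to $\Sigma^{-1}$, after which $w^\top\Sigma w\le\theta$.
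3. Take a point $y_1$ of the cell by a fixed rule. Choose the first displayed tuple that maximizes $u(y_1+\sigma\mu)\cdot a$.

The answers depend only on the labels and the observations. Given $y_0$ and the algorithm's coins, each observed direction is determined by the earlier observations. So $\mathcal N(\mu,\Sigma)$ is the conditional law of $g$ given $y_0$, the coins and the whole history. We may assume that the algorithm respects the limits $k$ and $N$ on every sequence of answers.

### C. Analysis

**Lemma 5.** *If $a,b$ are close, then $\Delta_{ab}$ varies by at most $\delta/16$ over the cell. Otherwise $\Delta_{ab}\ge\Gamma/4$ throughout the cell or $\Delta_{ab}\le-\Gamma/4$ throughout the cell.*

*Proof.* Only the case $k>h$ needs an argument. Write $\Delta_{ab}=\omega\tanh(\psi/2)$, where
$$\psi(y)=\ln\frac{u(y)\cdot a}{u(y)\cdot b},\qquad\omega(y)=\frac{u(y)\cdot(a+b)}{|a|+|b|}\in[1-R,1+R].$$
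Up to a sign that is fixed on the cell, $\psi$ is a sum of at most $k+1$ gaps. Each gap is constant or was recorded when the later of its two ends was inserted.

For a close pair, $|\psi|\le(k+1)\Gamma$, and $\psi$ varies by at most $(k+1)\tau=\delta/16$. So $\Delta_{ab}$ varies by at most
$$(1+R)\delta/32+R(k+1)\Gamma\le\delta/16,$$
using $R\le k^{-80}$ and $d\le130k$. For any other pair, $|\psi|\ge\Gamma$ on the cell, and $(1-R)\tanh(\Gamma/2)\ge\Gamma/4$. □

**Lemma 6.** *With probability $1-o(1)$, $\|y^*\|_\infty\le1/2$ and all answers are legal for $u(y^*)$.*

*Proof.* Each of the following events has probability $1-o(1)$.

- $\|g\|_\infty\le2\sqrt{\ln m}$, by (F1).
- $\|\mu\|_2\le m$ at all times. This is Doob's inequality, since $\mu$ is a martingale with $\mathbb E\|\mu\|_2^2\le m$.
- At each answer, every close pair in the question has $\sigma|w_{ab}\cdot(g-\mu)|\le3\sigma\sqrt{\theta\ln N}=\delta/16$. There are at most $N^2$ such conditions, and each concerns a conditionally centered Gaussian of variance at most $\theta$.

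Assume all three. Since $\sigma\le\delta\sqrt{m/\ln m}/48$ and $\delta\le d^{-1/2}$, the first gives $\|y^*\|_\infty\le1/2$.

Let $a$ be chosen and let $b$ be displayed with it, so that $\Delta_{ba}(y_1+\sigma\mu)\le0$. If the pair is not close, the shifts by $\sigma\mu$ and $\sigma g$ each change $\Delta_{ba}$ by at most $\sigma m<\Gamma/4$. Lemma 5 then forces $\Delta_{ba}(y^*)<0$, so $a$ is truly better.

If the pair is close, Lemma 5 and the third event give $\Delta_{ba}(y^*)\le\delta/8$. All entries of $u=u(y^*)$ are at least $1/2$, so
$$u\cdot(b-a)\le\delta(|a|+|b|)/8\le\delta\,u\cdot(a+b)/4.$$
This implies $u\cdot b\le(1+\delta)\,u\cdot a$. □

**Lemma 7.** *With probability $1-o(1)$, all observed directions lie within distance $\eta$ of one subspace $W$ of dimension at most $h$.*

*Proof.* If $k\le h$, let $W$ be spanned by the vectors $w(a)$ of the artificial tuples. A real tuple has $\|w(p)\|_2\le|p|/\sqrt m$, so every $w_{ab}$ is within $1/\sqrt m$ of $W$.

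Now let $k>h$. Fix $g$, the observation noises and the coins. The run is then determined by the labels, so the final cells partition the ball into at most $k^{8k}$ sets. With probability at least $1-k^{-k}$, the cell containing $y_0$ has at least a $k^{-9k}$ fraction of the ball's volume. By (F3), its closure then contains an ellipsoid with at least a $k^{-10k}$ fraction.

All semi-axes of this ellipsoid are at most $R$. Call an axis *short* if its semi-axis is less than $R\delta^{1/4}=\sqrt\delta$. If there are $j$ short axes, then $\delta^{j/4}\ge k^{-10k}$, so $j\le h/8$ by (1). Let $U$ be the span of $V$ and the short axes, and take $W$ from Lemma 4.

Let $w=w_{ab}$ be an observed direction. Let $w_\perp$ be its projection on $U^\perp$, which is the span of the other axes. By Lemma 5, $\Delta_{ab}$ varies by at most $\delta/16$ over the ellipsoid, since cells only shrink. Hence $2\sqrt\delta\,\|w_\perp\|_2\le\delta/16$, and in particular $\|w_\perp\|_2\le1/\sqrt m$. The vector $w-w_\perp$ lies in $U$ and has $\ell_1$-norm at most $2$. Therefore $\mathrm{dist}(w,W)\le(2C_0+1)/\sqrt m=\eta$. □

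**Lemma 8.** *At the end of the interaction, $\mathbb E\|\mu\|_2^2\le(1/32+o(1))m$.*

*Proof.* Suppose that there were $t$ observations. Each more than doubles $\det\Sigma^{-1}$ and adds at most $1/\theta\le m$ to its trace. So $2^t\le(1+t)^m$, which gives $t\le3m\ln m$ for large $m$.

In the positive semidefinite order, $I-\Sigma\preceq I$ and $I-\Sigma\preceq\Sigma^{-1}-I=\sum ww^\top/\theta$, where the sum is over the observations. On the event of Lemma 7, use the first bound on $W$ and the second on $W^\perp$ to get
$$\mathrm{tr}(I-\Sigma)\le h+t\eta^2/\theta\le m/32.$$
Off that event the trace is at most $m$. Finally, $m=\mathbb E\|g\|_2^2=\mathbb E\|\mu\|_2^2+\mathbb E\,\mathrm{tr}\,\Sigma$. □

*Proof of Theorem 3.* Let $j=\dim V=63m/64$. The unit ball of $V$ has volume at most $(2\pi e/j)^{j/2}$, and a standard Gaussian vector in $V$ has expected length at least $\sqrt{j-1}$. So (F4) gives, for large $m$,
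$$\mathbb E\max_{x\in Q}g\cdot x\ge\sqrt{2j/(\pi e)}\,\sqrt{j-1}\ge0.47m.$$
This maximum is a $\sqrt m$-Lipschitz function of $g$. By (F1), it is at least $0.45m$ with probability $1-o(1)$.

From the algorithm's output, select a tuple $p_{\hat x}/(1+\epsilon)$ by a fixed rule. If there is none, let $\hat x$ be any fixed vertex. By Lemma 8 and Markov's inequality, $\|\mu\|_2\le0.4\sqrt m$ with probability at least $0.8-o(1)$. Given the history, $\hat x\cdot(g-\mu)$ is a centered Gaussian of variance at most $m$. Thus $\hat x\cdot g\le0.41m$ with probability at least $0.8-o(1)$.

With probability at least $3/4$, these events and the event of Lemma 6 all hold. Since $y_0\perp V$, we then have
$$\mathrm{opt}-u(y^*)\cdot p_{\hat x}\ge0.04\,\sigma m,\qquad\mathrm{opt}\le3m/2.$$
By Observation 1, the output does not have error at most $\sigma/40$.

It remains to make the user legal on every run. Replace $u(y^*)$ by $u(0)$ if $\|y^*\|_\infty>1/2$, and replace any illegal answer by a truthful one. This changes nothing on the event above. The user's random choices are independent of the algorithm's coins, so some fixed user makes the algorithm fail with probability at least $3/4$. Since $\sigma=\Theta\big(\delta\sqrt{d/(\ln d\,\ln N)}\big)$, the theorem follows. □

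Theorems 2 and 3 together locate the threshold.

**Corollary 1.** *Let $d$ be large, let $\delta\le d^{-1/2}$, and allow $N=B^a$ displayed tuples for a constant $a\ge3$. For every target error $\alpha$ with*
$$18\delta\le\alpha<c'\delta\sqrt{d/(a\ln d\,\ln B)},$$
*the least number of artificial tuples that achieves error $\alpha$ is*
$$\Theta\!\left(\frac{d\ln(1/\delta)}{\ln d+\ln\ln(1/\delta)}\right).$$
*For $50\delta\sqrt d\le\alpha<1$, it is exactly one.*

*Proof.* If $k\le cB/\ln B$ then $k\ln k\le cB$, so Theorem 3 gives the lower bound in the first claim. Theorem 2 gives the upper bound.

For the second claim, the deterministic version of Algorithm 1 displays at most $B^3$ tuples when $d$ is large. Conversely, the proof of [1, Theorem 1] gives two users who answer all real questions identically, and a tuple that lies in $\mathcal I$ for one of them and has utility zero for the other. So $k=0$ allows no error below $1$. □

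## VII. Conclusion

With polynomially many questions, one artificial tuple answers the indistinguishability query to within $O(\delta\sqrt d)$. Matching the user's own precision takes $\Theta(B/\ln B)$ of them, and budgets in between gain at most logarithmic factors. These are worst-case results for growing $d$. We have not optimized the constants or run experiments, and the database in the lower bound may be exponentially large.

Three questions remain open. (1) Can the factor $\sqrt{\ln d\,\ln N}$ between Theorems 1 and 3 be closed? (2) How does the error fall while $k\ln k$ is within a constant factor of $B$? (3) Does the threshold move if every artificial tuple must lie near a real one?
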